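\documentclass[letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dist}{\operatorname{dist}}

\title{The Price of Memory in Low Regret Global Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
We determine how the cumulative regret of noiseless global optimization depends on the memory of the algorithm. For univariate $L$-Lipschitz functions, regret $O(L)$ is attainable when all queries are stored. We prove that with $S$ bits and horizon $T$, the minimax regret has order $L\log(4T/S)/\log\log(4T/S)$ whenever $\log T+2\log\log T\le S\le T$. Hence, constant regret requires memory linear in $T$, and $T^{0.99}$ bits give the same order of regret as $(1+o(1))\log T$ bits. For univariate Lipschitz smooth functions, $O(\log T)$ bits already give constant regret. The Lipschitz result is a case of a general trade-off. In every dimension $D$ and for every regularity exponent $p\le D$, we find the order of the least factor by which an $S$-bit algorithm must exceed the instance-dependent regret attainable with unlimited memory. The bounds match for all $1\le S\le T$, except in a window of $O(\log\log T)$ values of $S$ when $p=D$. The upper bounds use deterministic binary sampling. The lower bounds allow randomization, arbitrary query points and unlimited computation.
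\end{abstract}

\section{Introduction}
\subsection{Motivation}
A global optimization algorithm evaluates an unknown loss function at a sequence of points. When every evaluation is paid for by its loss, the natural performance measure is the cumulative regret. The binary sampling method of Gokcesu and Gokcesu \cite{binary} shows that low regret does not require a difficult query selection. It samples only dyadic points, and its regret bounds are $O(L\log T)$ for univariate Lipschitz continuous functions and $O(H)$ for Lipschitz smooth ones.

One cost remains. Like the Piyavskii--Shubert algorithm \cite{piyavskii,shubert}, binary sampling maintains a candidate list that grows linearly with time. It is observed in \cite{binary} that candidates can be discarded or encoded as binary strings for efficiency. We ask how far any such saving can go: what is the least regret of an algorithm that has $S$ bits of memory?

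For the worst-case simple regret, a grid search that keeps only its best point is optimal. Cumulative regret is different. An algorithm must return to the good regions at ever finer resolutions. If it has forgotten where they are, it must pay to look at the bad regions again.

\subsection{Related Works}
Cumulative regret bounds for Piyavskii--Shubert variants appear in \cite{aaai}, and multivariate rates in \cite{multi}. Ozaki and Liu \cite{ozaki} recently used a packing argument to show that the univariate Piyavskii--Shubert algorithm has regret at most $2L$. Liu \cite{liu} obtained constant regret for GP-UCB at the critical Mat\'ern smoothness. None of these works restricts the memory. Instance-dependent evaluation counts in terms of integrals of the optimality gap are due to Hansen et al.\ \cite{hansen} and Bachoc et al.\ \cite{bachoc}, and our benchmark is of the same kind. Instance-dependent regret under noise is studied in \cite{potfer}.

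Search with little memory has a long history, including iterative deepening \cite{korf}, its budgeted variant \cite{ibex} and explorable heap selection \cite{ksw,borst}. These works count steps rather than regret. In noisy bandits, recomputation replaces storage at the cost of logarithmic factors, both for finitely many arms \cite{liau} and for Lipschitz functions \cite{zhu}. Strong memory lower bounds are known when the interaction is also restricted, to few passes over a stream \cite{agarwal} or to few batches \cite{lyu}. The closest works to ours are \cite{ozaki}, \cite{zhu} and \cite{lyu}. To our knowledge, no earlier result shows that a fully adaptive Lipschitz optimizer in fixed dimension needs more than $O(\log T)$ bits to attain the optimal order of regret.

We borrow the center-based score from Munos \cite{munos} and the use of restarts from \cite{korf,liau,zhu}. Our packing lemma extends the argument of \cite{ozaki}. Cutting time into windows and summing over the memory states at the start of each window goes back to Borodin and Cook \cite{borodin}.

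\subsection{Contributions and Organization}
Logarithms are in base $2$. For $x\ge1$, let
\begin{equation*}
\psi(x)=\frac{\log(4x)}{\log\log(4x)}.
\end{equation*}
Our main result, Theorem~\ref{thm:main}, concerns dimension $D$ and regularity exponent $p\le D$. Apart from one narrow window of $S$, it shows that the multiplicative price in regret of having only $S$ bits has order
\begin{equation*}
\psi(T/S)+T2^{-pS/D}.
\end{equation*}
The second term is the cost of being unable to write down a minimizer. The first is the cost of forgetting, and it stays unbounded until $S$ is proportional to $T$.
\begin{enumerate}
\item Section~\ref{sec:problem} defines the function class, the memory model and the benchmark.
\item Section~\ref{sec:algorithm} presents a binary sampling method with restarts.
\item Section~\ref{sec:regret} bounds its regret on every function and for every memory size.
\item Section~\ref{sec:lower} proves the lower bounds.
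\item Section~\ref{sec:classes} states the trade-off and its consequences for Lipschitz continuous and smooth functions.
\end{enumerate}

\section{Problem Definition}\label{sec:problem}
Fix an integer $D\ge1$ and a real $p>0$. Let $X=[0,1]^D$, and let $\|\cdot\|$ be the maximum norm. The positive constants $c,C$ may change from line to line. They depend only on $D$ and $p$, as do the constants implied by $\asymp$ and $O(\cdot)$. The horizon $T\ge4$ is known.

For a continuous $f$ on $X$, let $x_*$ be a minimizer, $f_*=f(x_*)$, and $\Delta=f-f_*$ its gap. The cumulative regret of the queries $x_1,\dots,x_T$ is $R_T(f)=\sum_{t=1}^T\Delta(x_t)$.

\begin{definition}
The class $\F$ consists of the continuous functions $f:X\to[-1,1]$ such that
\begin{equation}\label{eq:reg}
\Delta(x)\le2\Delta(x')+\|x-x'\|^p\qquad\text{for all }x,x'\in X.
\end{equation}
\end{definition}

This is a form of the weak Lipschitz condition of \cite{xarmed}. It covers Lipschitz and H\"older continuous functions and, after a change of variables, Lipschitz smooth ones (Section~\ref{sec:classes}). Unlike the condition of \cite{binary}, it is not restricted to the extrema. It implies $\Delta(x)\le\|x-x_*\|^p\le1$.

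\begin{definition}
An $S$-bit algorithm has a random seed $\xi$ and a state $\sigma_t\in\{0,1\}^S$, with $\sigma_1$ fixed. It operates by
\begin{equation*}
x_t=\Gamma_t(\sigma_t,\xi),\qquad \sigma_{t+1}=\Phi_t(\sigma_t,f(x_t),\xi),
\end{equation*}
where $\Gamma_t,\Phi_t$ are arbitrary measurable maps that may depend on $T$ and $S$.
\end{definition}

Thus, evaluations are exact, and the clock, the seed and the computation are free. Only the information carried between queries is limited.

\begin{definition}
For $f\in\F$ and $\epsilon>0$, let
\begin{equation*}
I_f(\epsilon)=\int_{\{\Delta>\epsilon\}}\Delta(x)^{1-D/p}\,dx,\qquad
W_T(f)=1+\inf_{\epsilon>0}\{T\epsilon+I_f(\epsilon)\}.
\end{equation*}
The price of memory is
\begin{equation*}
\rho(T,S)=\inf_{S\text{-bit algorithms}}\ \sup_{f\in\F}\ \frac{\E R_T(f)}{W_T(f)}.
\end{equation*}
\end{definition}

If $p\ge D$, then $1\le W_T(f)\le2$, so $\rho(T,S)$ is the minimax regret up to a factor of $2$. In general, $W_T(f)$ measures the difficulty of $f$ when memory is unlimited. We will attain regret $CW_T(f)$ with $T$ bits, and Lemma~\ref{lem:bench} gives a converse by a standard perturbation argument.

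Throughout, let $b=\frac12(1-2^{-1/p})^p$. For every nonempty closed set $E$, the function $g=b\dist(\cdot,E)^p$ satisfies
\begin{equation}\label{eq:half}
g(x)\le2g(x')+\tfrac12\|x-x'\|^p.
\end{equation}
Indeed, for $u,v\ge0$, either $(u+v)^p\le2u^p$ or $v\ge(1-2^{-1/p})(u+v)$. Nonnegative constants also satisfy \eqref{eq:half}. Inequalities of this form are preserved by taking minima and by adding nonnegative constants.

\begin{lemma}\label{lem:bench}
Let $f\in\F$ be nonnegative and satisfy \eqref{eq:reg} with its last term multiplied by $b/4$. Put $J=W_T(f)-1$ and $\epsilon=J/(2T)$. Every algorithm, whatever its memory, has expected regret at least $cJ$ on $f$ or on one of the functions
\begin{equation*}
g_z=\min\{f,\ f_*-\epsilon+b\|\cdot-z\|^p\}\in\F,\qquad z\in X.
\end{equation*}
\begin{proof}
Assume $J>0$. Since $I_f(1)=0$, we have $\epsilon\le1/2$, and $g_z\in\F$ follows from \eqref{eq:half}. If the run on $f$ avoids $\{g_z\ne f\}$ with probability at least $1/2$ for some $z$, then $\E R_T(g_z)\ge T\epsilon/2=J/4$. Suppose that this happens for no $z$.

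If $\Delta(z)>\epsilon$ and $g_z(x)\ne f(x)$, then $b\|x-z\|^p\le\Delta(x)+\Delta(z)$. The assumption on $f$ then gives $\Delta(x)/3\le\Delta(z)\le3\Delta(x)$, and so $\|x-z\|\le C\Delta(x)^{1/p}$. Hence, for each $x$,
\begin{equation*}
\int_{\{\Delta(z)>\epsilon\}}\mathbf 1\{g_z(x)\ne f(x)\}\,\Delta(z)^{1-D/p}\,dz\le C\Delta(x).
\end{equation*}
Summing over the queries and taking expectations yields $C\,\E R_T(f)\ge I_f(\epsilon)/2\ge(J-T\epsilon)/2=J/4$.
\end{proof}
\end{lemma}

\section{The Restarted Binary Sampling Method}\label{sec:algorithm}
The method stores its search tree until the memory is full. After that, it repeatedly rebuilds the tree from the root, several levels deeper each time.

\subsection{Cells and Scores}
A cell of level $j\ge0$ is a closed dyadic cube $Q\subseteq X$ of side $2^{-j}$. It has a center $c_Q$ and $2^D$ children. We write $w_Q=w_j=2^{-pj}$ and define the score
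\begin{equation*}
s(Q)=f(c_Q)-w_Q.
\end{equation*}
A number $y$ is a \emph{$j$-estimate} if $f_*\le y\le f_*+2w_j$. Let $A_0=3\cdot2^p+4$ and $A=4^pA_0$.

\begin{lemma}\label{lem:score}
A cell that contains $x_*$ has score at most $f_*$. If $y$ is an $i$-estimate, and $Q$ is either $X$ or a child of a cell with score at most $y$, then
\begin{equation}\label{eq:child}
\Delta(c_Q)\le A_0\max(w_Q,w_i).
\end{equation}
\begin{proof}
The first claim and the case $Q=X$ follow from $\Delta(x)\le\|x-x_*\|^p$. If the parent $P$ has $s(P)\le y$, then $\Delta(c_P)\le w_P+2w_i$. By \eqref{eq:reg}, $\Delta(c_Q)\le3w_P+4w_i$, and $w_P=2^pw_Q$.
\end{proof}
\end{lemma}

\subsection{Passes}
A \emph{pass with threshold $y$ and depth $j$} traverses the cells depth first, starting from $X$ and taking children in a fixed order. It queries the center of each cell it reaches. It descends into the children exactly when the level is less than $j$ and the score is at most $y$. It returns the least observed value, rounded up to a multiple of $w_j$.

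If $y\ge f_*$, the pass reaches a level-$j$ cell containing $x_*$. It therefore observes a value at most $f_*+w_j$ and returns a $j$-estimate. A pass needs no stack, since the current address and the decision whether to descend determine the next address.

\subsection{Algorithmic Framework}
The method uses depths $j_0\le j_1\le\dots\le j_B$, specified later. It is cut off after $T$ queries.
\begin{enumerate}
\item \emph{Stored stage.} Query $c_X$, mark $X$, and round $f(c_X)$ up to an integer $y_0$. For $j=1,\dots,j_0$, query the children of the marked cells of level $j-1$, and mark those with score at most $y_{j-1}$. Let $y_j$ be the least value at this level, rounded up to a multiple of $w_j$.
\item \emph{Restart stage.} Set $y=y_{j_0}$. For $k=1,\dots,B$, run a pass with threshold $y$ and depth $j_k$, and replace $y$ by its output.
\item \emph{Final stage.} Keep querying a center that produced the last value of $y$.
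\end{enumerate}

By Lemma~\ref{lem:score} and induction, $y_j$ is a $j$-estimate and pass $k$ uses a $j_{k-1}$-estimate. The final center has gap at most $2w_{j_B}$.

We call a cell \emph{regular} if $\Delta(c_Q)\le Aw_Q$. The root and all children of marked cells are regular. For levels $j\le1$ this follows from $\Delta\le1$, and for $j\ge2$ from \eqref{eq:child} with $i=j-2$.

\begin{remark}\label{rem:bits}
The marks, listed in query order, determine the stored tree. Apart from $O(1)$ counters, addresses and rounded values, the method therefore needs one bit per query of the stored stage.
\end{remark}

\section{General Cumulative Regret Analysis}\label{sec:regret}
\subsection{Regret of the Passes}
For $z\in X$ with $\Delta(z)>0$, let $U_z=\{x\in X:\|x-z\|^p\le\Delta(z)/2\}$. By \eqref{eq:reg},
\begin{equation}\label{eq:comp}
\Delta(z)/4\le\Delta(x)\le3\Delta(z)\qquad(x\in U_z).
\end{equation}
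If $z\in Q$ and $\Delta(z)\le(2A+1)w_Q$, then $U_z\cap Q$ has volume at least $c\Delta(z)^{D/p}$. Consequently,
\begin{equation}\label{eq:local}
\int_{U_z\cap Q}\Delta^{1-D/p}\,dx\ge c\Delta(z).
\end{equation}
In particular, this always holds with $Q=X$.

\begin{lemma}\label{lem:pack}
For $\lambda\ge1$ and $\epsilon>0$, the sum over cells of all levels satisfies
\begin{equation*}
\sum_{Q:\ 4\epsilon<\Delta(c_Q)\le\lambda w_Q}\Delta(c_Q)\le C\lambda^{D/p}I_f(\epsilon).
\end{equation*}
\begin{proof}
For the cells in the sum, $U_{c_Q}\subseteq\{\Delta>\epsilon\}$ by \eqref{eq:comp}. By \eqref{eq:local}, it suffices to show that each $x$ lies in at most $C\lambda^{D/p}$ of these sets. If $x\in U_{c_Q}$, then $\|c_Q-x\|\le(2\Delta(x))^{1/p}$, and the side of $Q$ is at least $(\Delta(x)/(3\lambda))^{1/p}$. The centers of two distinct cells are separated by at least half of the smaller side. A volume comparison gives the required count.
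\end{proof}
\end{lemma}

Advancing $a$ levels with an outdated threshold can multiply the cost of a pass by $2^{aD}$. The next lemma shows that this factor is paid only once over the whole run.

\begin{lemma}\label{lem:passes}
Suppose $j_k-j_{k-1}\le a$ for all $k$. Then the first two stages have total regret at most $C(B+2^{aD})W_T(f)$.
\begin{proof}
Fix $\epsilon>0$. Queries with gap at most $4\epsilon$ contribute at most $4T\epsilon$, so consider the others. Each cell is queried at most $B+1$ times. By Lemma~\ref{lem:pack}, regular cells contribute at most $C(B+1)I_f(\epsilon)$.

If an irregular cell $Q$ is queried in pass $k$, then \eqref{eq:child} gives
\begin{equation*}
Aw_{j_k}\le Aw_Q<\Delta(c_Q)\le Aw_{j_{k-1}}\le A2^{pa}w_Q.
\end{equation*}
The intervals $(Aw_{j_k},Aw_{j_{k-1}}]$ are disjoint, so $Q$ is queried in only one pass. By Lemma~\ref{lem:pack} with $\lambda=A2^{pa}$, irregular cells contribute at most $C2^{aD}I_f(\epsilon)$ in total. Now take the infimum over $\epsilon$.
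\end{proof}
\end{lemma}

\subsection{Large Memory}
We next show that only $O(\log(4T/S))$ further levels matter once the stored tree has filled the memory, whatever the shape of that tree.

\begin{lemma}\label{lem:large}
There is a constant $C_0$ such that, for $C_0\log T\le S\le T$, a deterministic $S$-bit algorithm satisfies
\begin{equation*}
R_T(f)\le C\psi(T/S)\,W_T(f)\qquad\text{for all }f\in\F.
\end{equation*}
\begin{proof}
Set
\begin{equation*}
n=\lfloor2^{-D-2}S\rfloor,\quad h=\Big\lceil\frac{\log T}{p}\Big\rceil,\quad
\Lambda=\Big\lceil\log\frac{4T}{n}\Big\rceil,\quad
a=\Big\lceil\frac{\log\Lambda}{2D}\Big\rceil,\quad
B=\Big\lceil\frac{(1+1/p)\Lambda}{a}\Big\rceil.
\end{equation*}
End the stored stage at the first level $j_0$ after which at least $n$ cells have been queried, or at $j_0=h$ if that comes earlier. Let $j_k=\min(h,j_0+ka)$.

The stored tree has at most $(1+2^D)n\le S/2$ cells. By Remark~\ref{rem:bits}, the memory used is at most $S/2+O(\log T)$, which is at most $S$ if $C_0$ is large. Moreover,
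\begin{equation*}
B+2^{aD}\le C\big(\Lambda/\log\Lambda+\sqrt\Lambda\big)\le C\psi(T/S).
\end{equation*}
By Lemma~\ref{lem:passes}, it remains to bound the final stage, assuming that it is reached.

If $j_B=h$, it costs at most $2Tw_h\le2$. Otherwise, the stored tree has at least $n$ cells and hence at least $n/2$ leaves. These leaves are regular and have disjoint interiors. Put
\begin{equation*}
i=j_0+\Lambda,\qquad\gamma=\tfrac12(1-2^{-p})w_i.
\end{equation*}
Since $j_B\ge i+\Lambda/p$, the final stage costs at most $2T2^{-\Lambda}w_i\le Cn\gamma$. We show that $W_T(f)\ge cn\gamma$.

Call a leaf \emph{flat} if $\Delta\le\gamma$ on all of it. A cell $P$ of level at most $i$ that meets a flat leaf has $\Delta(c_P)\le2\gamma+2^{-p}w_P\le w_P$, so $s(P)\le f_*$. Thus, the last pass queries every level-$i$ cell inside a flat leaf. Each leaf contains at least $2^\Lambda\ge4T/n$ such cells. Since that pass was completed, at most $n/4$ leaves are flat.

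Each of the remaining leaves $Q$ contains a point $z$ with $\gamma<\Delta(z)\le(2A+1)w_Q$. If $\epsilon\le\gamma/4$, then \eqref{eq:comp} and \eqref{eq:local}, summed over these leaves, give $I_f(\epsilon)\ge cn\gamma$. If $\epsilon>\gamma/4$, then $T\epsilon\ge n\gamma/4$. This proves the claim.
\end{proof}
\end{lemma}

\subsection{Small Memory}
When memory is scarce, we cannot store both an address and a threshold. We instead recover the leading digits of the threshold from the function value. The deeper the cell, the more digits are recovered.

\begin{lemma}\label{lem:small}
Let $p\le D$ and let $h\ge1$ be an integer. Put $\kappa=1$ if $p<D$, and $\kappa=h$ if $p=D$. A deterministic algorithm with at most $C\kappa2^{Dh}$ memory states satisfies
\begin{equation*}
R_T(f)\le C\psi(2^h)W_T(f)+2Tw_h\qquad\text{for all }f\in\F.
\end{equation*}
\begin{proof}
Let $a=\lceil\log(h+1)/(2D)\rceil$. Choose the depths backwards, from $j_B=h$ down to $j_0=0$, by
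\begin{equation*}
j_{k-1}=\max\big\{0,\ j_k-\min(a,\,1+\lfloor(h-j_k)/2\rfloor)\big\}.
\end{equation*}
Then $B\le h/a+2a+1$, so $B+2^{aD}\le C\psi(2^h)$. We do not store the best center. We replay the last pass and stay at the first center whose value is at most the final estimate. This at most doubles the regret of the restart stage, so Lemma~\ref{lem:passes} gives the regret bound.

We now count states. Suppose that pass $k$ is about to query a cell $Q$ of level $j$. Let $i=j_{k-1}$, and write the threshold as $y=Yw_i$ with $Y$ an integer. By \eqref{eq:child},
\begin{equation*}
|Y-f(c_Q)/w_i|\le A2^{p(i-j)_+}.
\end{equation*}
We store only the residue of $Y$ modulo $\lceil2A2^{p(i-j)_+}\rceil+1$. On receiving $f(c_Q)$, the update map recovers $Y$, selects the next cell, and stores the residue appropriate to that cell.

The output of the pass lies in $[y-2w_i,y+2w_i]$, so larger rounded values can be ignored. Given $y$, the running minimum thus has at most $C2^{p(j_k-i)}$ possible values, including ``none so far''. Counting addresses, residues and running minima, pass $k$ needs at most
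\begin{equation*}
C2^{p(j_k-i)}\sum_{j=0}^{j_k}2^{Dj+p(i-j)_+}\le C2^{p(j_k-i)}\kappa2^{Dj_k}\le C\kappa2^{Dh}2^{-D(h-j_k)/2}
\end{equation*}
states. The last step uses $p\le D$ and $j_k-i\le1+(h-j_k)/2$. The depths are distinct, so the sum over $k$ is at most $C\kappa2^{Dh}$. The replay and the final stage change only the constant.
\end{proof}
\end{lemma}

When $p=D$, the clock can replace the extra factor $h$ in the number of states.

\begin{lemma}\label{lem:clock}
Let $p=D$ and let $h\ge1$ be an integer. A deterministic algorithm with at most $C2^{Dh}$ states satisfies $R_T(f)\le Ch^2+2Tw_h$ for all $f\in\F$.
\begin{proof}
Let $i=h-\lceil(\log h)/D\rceil\ge1$. Then $i2^{Di}\le2^{Dh}$ and $w_i/w_h\le2^Dh$. First run the passes of Lemma~\ref{lem:small} with $i$ in place of $h$. This gives an $i$-estimate $y$ using $C2^{Dh}$ states, $C2^{Dh}$ queries and regret at most $Ch$. From then on, carry $y$ by residues as before, and keep no running minimum.

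To \emph{wait} means to run a pass with threshold $y$ and depth $i$ until a value at most $y+w_i$ appears, and then to repeat that center. Such a center exists, and its gap is at most $3w_i$.

Divide time into slots of length $C2^{Dh}$, long enough for the initial computation and two further passes. In slot $0$, compute $y$ and wait. In slot $u\ge1$, run a pass with threshold $y$ and depth $h$. If a value at most $\tau_u=y-2w_i+uw_h$ appears, stay at that center forever. Otherwise, wait until the slot ends. The index $u$ is read from the clock, so the number of states is at most $C\sum_{j\le h}2^{Dj+D(i-j)_+}\le C2^{Dh}$.

We have $\tau_0\le f_*$, and the search succeeds no later than the first slot with $\tau_u\ge f_*+w_h$. Hence, it uses at most $Ch$ slots and ends at a center with gap at most $2w_h$. By \eqref{eq:child}, a pass costs at most $A\sum_{j\le h}2^{Dj}(w_j+w_i)\le Ch$. The repeated queries in a slot cost at most $C2^{Dh}w_i\le Ch$. Summing over the slots proves the bound.
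\end{proof}
\end{lemma}

\section{Lower Bounds on the Cumulative Regret}\label{sec:lower}
We begin with the limit imposed by the number of points that an algorithm can name.

\begin{lemma}\label{lem:cone}
For all $p>0$ and $S\ge1$, we have $\rho(T,S)\ge c(1+T2^{-pS/D})$.
\begin{proof}
Let $f=b\|\cdot-z\|^p$ with $z$ uniform in $X$. Then $f\in\F$, and $W_T(f)\le C$ because $\|x\|^{p-D}$ is locally integrable. Given $\xi$ and $t$, the query $x_t$ belongs to a fixed set of at most $2^S$ points. With probability at least $1/2$, all these points are at distance at least $2^{-S/D}/4$ from $z$. Each query therefore has expected gap at least $c2^{-pS/D}$. The first query is independent of $z$, so its expected gap is at least $c$.
\end{proof}
\end{lemma}

For the rest of this section, let $p\le D$ and $1\le S\le T$. We scatter the minimizers over more regions than the algorithm can remember. A small improvement may be hidden near any of them and at any scale, which forces repeated visits to these regions.

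\subsection{The Hard Functions}
Let $K=\lceil\log(4T/S)\rceil\ge2$ and $q=1/K$. Let $\mu$ be the least integer such that $m=\mu^D\ge160SK$. Thus,
\begin{equation}\label{eq:qm}
160S\le qm\le160\cdot2^DS.
\end{equation}
Divide $X$ into $m$ cubic \emph{blocks} of side $1/\mu$, assigning boundary points by a fixed rule. Set
\begin{equation*}
\theta=2^{-D/p}\le\tfrac12,\qquad r_\ell=\frac{\theta^\ell}{4\mu},\qquad
\delta_\ell=br_\ell^p=2^{-D\ell}\delta_0,\qquad V=m\delta_0.
\end{equation*}
Note that $V=b4^{-p}\mu^{D-p}\ge c$.

In block $i$, start from the concentric cube of side $2r_0$. Repeatedly replace every cube by its $2^D$ corner cubes, scaled by $\theta$. Generation $\ell$ consists of $2^{D\ell}$ cubes of side $2r_\ell$ with disjoint interiors. Let $E_i$ be the intersection of all generations. When $p=D$, it is the whole initial cube.

The coordinatewise smallest corners of the generation-$\ell$ cubes belong to $E_i$, and we call them \emph{$\ell$-sites}. The open balls of radius $r_\ell$ around the $\ell$-sites are disjoint and lie inside their block.

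Let $Z_1,\dots,Z_m$ be independent Bernoulli variables with mean $q$, independent of $\xi$. Block $i$ is \emph{occupied} if $Z_i=1$, and \emph{empty} otherwise. Define
\begin{equation*}
f_Z(x)=\min\Big\{\delta_0,\ b\dist\Big(x,\bigcup_{i:Z_i=1}E_i\Big)^p\Big\},
\end{equation*}
with $f_Z=\delta_0$ if all blocks are empty. On block $i$, this function depends only on $Z_i$. It equals $\delta_0$ if the block is empty and vanishes on $E_i$ otherwise.

For an $\ell$-site $z$ in an occupied block, let
\begin{equation*}
f_{Z,\ell,z}(x)=f_Z(x)+\min\{0,\ b\|x-z\|^p-\delta_\ell\}.
\end{equation*}
This function has minimum $-\delta_\ell$ and agrees with $f_Z$ outside the ball of the site. Its gap is $f_Z+\min\{\delta_\ell,b\|\cdot-z\|^p\}$. Both summands satisfy \eqref{eq:half}, so all these functions belong to $\F$.

Write $|Z|=\sum_iZ_i$, and call $Z$ \emph{typical} if $qm/2\le|Z|\le3qm/2$. By Chebyshev's inequality, $Z$ is atypical with probability at most $4/(qm)$.

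\begin{lemma}\label{lem:easy}
There is a constant $C_1\ge1$ such that, for typical $Z$, the functions $f_Z$ and $f_{Z,\ell,z}$ all satisfy $W_T\le C_1V$.
\begin{proof}
Each of these functions has gap $\Delta\ge f_Z$. For $j\ge1$, the set $\{\Delta\le\delta_j\}$ is therefore covered by $|Z|2^{Dj}$ cubes of side $4r_j$. On $\{\Delta>\delta_{j+1}\}$, we have $\Delta^{1-D/p}\le C\delta_jr_j^{-D}$. Thus, the layer $\{\delta_{j+1}<\Delta\le\delta_j\}$ contributes at most $C|Z|\delta_0\le CqV$ to the integral. The region $\{\Delta>\delta_1\}$ contributes at most $C\delta_0r_0^{-D}\le CV$. Hence, $I_f(\delta_K)\le CV+CKqV\le CV$. Finally, $T\delta_K\le S\delta_0\le V$ and $1\le CV$.
\end{proof}
\end{lemma}

\subsection{The Cost of Forgetting}
Regardless of its past, an algorithm cannot visit many occupied blocks without also visiting many empty ones.

\begin{lemma}\label{lem:forget}
Run an $S$-bit algorithm on $f_Z$, and fix a window of consecutive times. Let $G$ and $N$ be the numbers of distinct occupied and empty blocks queried in the window. Then
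\begin{equation*}
\E N\ge\frac{\E G-2S}{4q}.
\end{equation*}
\begin{proof}
Fix $\xi$ and a state $\sigma$. Start the algorithm from $\sigma$ at the beginning of the window, and let $G_\sigma,N_\sigma$ be the resulting counts. In this run, whenever a new block is queried, it is occupied with conditional probability $q$. For $q\le1/2$, we have $4^{-q}\le1-q$, and hence
\begin{equation*}
q\sqrt2+(1-q)4^{-q}\le\tfrac32q+(1-q)^2\le1.
\end{equation*}
It follows that $2^{G_\sigma/2-2qN_\sigma}$, tracked over the window, is a supermartingale starting at $1$. The actual run starts the window in one of the $2^S$ states, so
\begin{equation*}
\E\,2^{G/2-2qN}\le\sum_\sigma\E\,2^{G_\sigma/2-2qN_\sigma}\le2^S.
\end{equation*}
Jensen's inequality gives $\E G/2-2q\,\E N\le S$.
\end{proof}
\end{lemma}

\begin{lemma}\label{lem:lower}
For $p\le D$ and $1\le S\le T$, we have $\rho(T,S)\ge c\psi(T/S)$.
\begin{proof}
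Suppose that an $S$-bit algorithm satisfies $\E R_T\le\varrho W_T$ on $\F$, where $\varrho\ge1$. By Lemma~\ref{lem:easy}, its expected regret is at most $C_1\varrho V$ on every hard function with typical $Z$. Let $g$ be the least integer with $2^{Dg}\ge64C_1\varrho K$, and put
\begin{equation*}
t_k=2^{Dgk}qm/8,\qquad k=0,1,\dots
\end{equation*}
Consider a window $(t_k,t_{k+1}]$ with $t_{k+1}\le T$, and let $\ell=gk$.

\emph{Many occupied blocks are visited.} Fix a typical $Z$ and an $\ell$-site $z$ in an occupied block. If the run on $f_Z$ misses the ball of $z$ up to time $t_{k+1}$, then the run on $f_{Z,\ell,z}$ with the same seed makes the same queries up to that time. Its regret is then at least
\begin{equation*}
\lfloor t_{k+1}\rfloor\delta_\ell\ge\tfrac12t_{k+1}\delta_\ell=2^{Dg}qV/16\ge4C_1\varrho V.
\end{equation*}
Hence, the run on $f_Z$ misses each such ball with probability at most $1/4$.

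There are $|Z|2^{D\ell}$ of these disjoint balls, and at most $t_k\le|Z|2^{D\ell}/4$ are hit before the window. In expectation, at least half of them are therefore hit within the window. A block contains $2^{D\ell}$ balls, so $\E[G\mid Z]\ge|Z|/2\ge qm/4$. Averaging over $Z$ gives $\E G\ge qm/4-1$.

\emph{Each window is expensive.} By Lemma~\ref{lem:forget}, the bound $N\le m$ and \eqref{eq:qm},
\begin{equation*}
\E[N\,\mathbf 1\{Z\text{ typical}\}]\ge\frac{qm/4-1-2S}{4q}-\frac4q\ge\frac m{16}-\frac{5S}{q}\ge\frac m{32}.
\end{equation*}
For typical $Z$, a query in an empty block has gap $\delta_0$. Thus, each window contributes at least $V/32$ to $\E[R_T(f_Z)\mathbf 1\{Z\text{ typical}\}]$. This expectation is at most $C_1\varrho V$.

\emph{Counting the windows.} At most $32C_1\varrho$ windows can therefore end by time $T$. So $t_k>T$ for $k=\lfloor32C_1\varrho\rfloor+1$. Taking logarithms and using \eqref{eq:qm}, we obtain
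\begin{equation*}
K\le C+Dgk\le C\varrho\log(2\varrho K).
\end{equation*}
If $\varrho\le K$, this gives $\varrho\ge cK/\log K\ge c\psi(T/S)$. If $\varrho>K$, the same bound is immediate. We have shown that $\max(1,\rho(T,S))\ge c\psi(T/S)$. Since $\rho(T,S)\ge c$ by Lemma~\ref{lem:cone}, the claim follows.
\end{proof}
\end{lemma}

\begin{remark}
The proof uses the memory limit only at the beginnings of the windows. It remains valid if the algorithm has unlimited storage between these times.
\end{remark}

\section{Results for Various Function Classes}\label{sec:classes}
\subsection{The General Trade-off}
We say that $S$ is \emph{transitional} if $|S-\log T|<2\log\log T$.

\begin{theorem}\label{thm:main}
Let $0<p\le D$ and $1\le S\le T$. If $p<D$, or if $p=D$ and $S$ is not transitional, then
\begin{equation*}
\rho(T,S)\asymp\frac{\log(4T/S)}{\log\log(4T/S)}+T2^{-pS/D}.
\end{equation*}
In the remaining case, the lower bound still holds, and the upper bound holds with its second term multiplied by $S$. All upper bounds are attained by deterministic algorithms that query only centers of dyadic cells.
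\begin{proof}
The lower bound follows from Lemmas~\ref{lem:cone} and \ref{lem:lower}. For $S\ge C_0\log T$, the upper bound is Lemma~\ref{lem:large}. If $S$ is bounded by a constant, it follows from $R_T\le T$.

Otherwise, apply Lemma~\ref{lem:small} with the largest $h$ whose bound on the number of states is at most $2^S$. Since $h\le S<C_0\log T$, we have $\psi(2^h)\le C\psi(T)\le C\psi(T/S)$. By maximality, $w_h\le C2^{-pS/D}$ if $p<D$, and $w_h\le CS2^{-S}$ if $p=D$. This proves the theorem for $p<D$ and for transitional $S$.

Now let $p=D$. If $S\ge\log T+2\log\log T$, then $ST2^{-S}\le C$, so the extra factor is harmless. If $S\le\log T-2\log\log T$, Lemma~\ref{lem:clock} with the largest admissible $h$ gives regret at most $C(S^2+T2^{-S})$. In this range, $S^2\le T2^{-S}$.
\end{proof}
\end{theorem}

\subsection{Memory Needed for Constant Regret}
\begin{theorem}\label{thm:const}
Consider the minimax expected regret over $\F$ with $S=S(T)$ bits, as $T\to\infty$.
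\begin{enumerate}
\item If $p>D$, it is bounded for some $S=O(\log T)$ and unbounded if $S=o(\log T)$.
\item If $p=D$, it is bounded if and only if $S=\Omega(T)$.
\item If $p<D$, it has order $T^{1-p/D}$ for every $S\ge C\log T$.
\end{enumerate}
\begin{proof}
Part 2 follows from Theorem~\ref{thm:main} and $1\le W_T\le2$.

For part 1, necessity is Lemma~\ref{lem:cone}. For sufficiency, let $h=\lceil(\log T)/p\rceil$ and $\beta=(1+p/D)/2$. Run the stored stage to level $j_0=\min\{h,\lceil(\log\log(4T))/D\rceil\}$. This uses $O(\log T)$ bits and costs at most $A\sum_j2^{Dj}w_j\le C$. Keep the marks, and start each pass from the children of the marked level-$j_0$ cells instead of the root. Use depths $j_k=\min(h,\lceil\beta j_{k-1}\rceil)$ until $h$ is reached. By regularity and \eqref{eq:child}, pass $k$ costs at most
\begin{equation*}
A\sum_{j=j_0+1}^{j_k}2^{Dj}(w_j+w_{j_{k-1}})\le C2^{-(p-D)j_0}+C2^{-(p-\beta D)j_{k-1}}.
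\end{equation*}
The second terms have a bounded sum. If there is a pass at all, the first term is $O((\log T)^{1-p/D})$, and there are $O(\log\log T)$ passes. The final stage costs at most $2$.

For part 3, use $j_k=k$ up to $B=\lceil(\log T)/D\rceil$. By \eqref{eq:child}, pass $k$ costs at most $C2^{(D-p)k}$. The total regret is at most $C2^{(D-p)B}+2Tw_B\le CT^{1-p/D}$. For the standard converse, place $2T$ disjoint open balls of radius $r\asymp T^{-1/D}$ in $X$. The run on the zero function misses one of them, with center $z$, with probability at least $1/2$. The expected regret on $\min\{0,b\|\cdot-z\|^p-br^p\}$ is then at least $Tbr^p/2$.
\end{proof}
\end{theorem}

For $p<D$, the worst case over the whole class thus hides the price of memory. Theorem~\ref{thm:main} shows that this price is still paid on easier functions.

\subsection{Lipschitz Continuous Functions}
\begin{corollary}
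Let $1\le S\le T$ be non-transitional. The minimax expected regret of $S$-bit algorithms over the $L$-Lipschitz functions $f:[0,1]\to[-L,L]$ has order
\begin{equation*}
L\left(\frac{\log(4T/S)}{\log\log(4T/S)}+\frac{T}{2^S}\right).
\end{equation*}
More generally, for $p\le1$ and any $D$, Theorem~\ref{thm:main} holds with $\F$ replaced by the functions $f:X\to[-1,1]$ that satisfy $|f(x)-f(x')|\le\|x-x'\|^p$.
\begin{proof}
This class is contained in $\F$. For $p\le1$, the functions in Section~\ref{sec:lower} have H\"older constant at most $2b\le1$, so they belong to it. For the first claim, take $p=D=1$ and divide $f$ by $L$.
\end{proof}
\end{corollary}

Hence, no compression or pruning of the candidate list to $o(T)$ bits can preserve the constant regret of \cite{ozaki}. With $T^{1-\eta}$ bits, for any fixed $0<\eta<1$, the $O(L\log T)$ bound of \cite{binary} can be improved by a factor of order $\log\log T$ and by no more.

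\subsection{Lipschitz Smooth Functions}
\begin{corollary}
Consider the functions $f:X\to[-1,1]$ whose gradient is bounded by $1$ and is $1$-Lipschitz in the Euclidean norm. For $D=1$, constant regret is attainable with $O(\log T)$ bits and not with $o(\log T)$ bits. For $D=2$ and non-transitional $S\le T$, the minimax expected regret has order $\psi(T/S)+T2^{-S}$.
\begin{proof}
Define $F(x)=f(\sin^2(\pi x_1/2),\dots,\sin^2(\pi x_D/2))$ on $\mathbb R^D$. Its minimum is $f_*$, attained in $X$, and its gradient is $M$-Lipschitz for some $M=M(D)\ge1$. A gradient step of size $1/M$ cannot go below $f_*$, so $\|\nabla F\|_2^2\le2M(F-f_*)$. Taylor's inequality then gives
\begin{equation*}
F(x)-f_*\le2(F(x')-f_*)+M\|x-x'\|_2^2.
\end{equation*}
Thus, $F/(MD)\in\F$ with $p=2$. The upper bounds follow from Theorems~\ref{thm:main} and \ref{thm:const}.

For the lower bounds, the proof of Lemma~\ref{lem:cone} applies to $c\|\cdot-z\|_2^2$. When $p=D=2$, each $E_i$ is the central square of its block and $V\asymp1$. On an occupied block, replace $f_Z$ by a scaled copy of a fixed smooth profile with values in $[0,\delta_0]$, equal to $0$ on $E_i$ and to $\delta_0$ near the boundary. Obtain $f_{Z,\ell,z}$ by subtracting a scaled smooth bump that is supported in the ball of $z$ and has its maximum $\delta_\ell$ at $z$. Since $\delta_\ell/r_\ell^2=b$, a fixed multiple of each of these functions belongs to the class.

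Besides the regret bound $C_1\varrho V$, the proofs of Lemmas~\ref{lem:forget} and \ref{lem:lower} use only the blockwise dependence on $Z$, the gap on empty blocks, and the supports and depths of the perturbations. All of these are unchanged, so the bound $c\psi(T/S)$ follows.
\end{proof}
\end{corollary}

Both univariate classes highlighted in \cite{binary} admit constant regret. The smooth class needs $\Theta(\log T)$ bits to attain it, and the Lipschitz continuous class needs $\Theta(T)$ bits.

\end{document}
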